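\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Most Neural Networks Are Only Almost Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Srebro and Vardi gave a distribution-free PTAS for learning random Xavier networks, and asked whether the running time can also be made polynomial in $1/\epsilon$. We give two negative answers. In both, the labels are noiseless and the input distribution is fixed before the network is drawn.

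First, for every non-affine Lipschitz activation and every $C$, there is a constant accuracy at which depth-$2$ networks with $d$ inputs and $d$ hidden neurons cannot be learned from $d^C$ examples by polynomials of degree $d^{\Omega(1)}$ in the labels. For ReLU, such learners need $d^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$ examples. Second, under the Learning with Errors assumption, there is a fixed Lipschitz activation for which no algorithm learns random networks in time $\mathrm{poly}(d,1/\epsilon)$. Under the subexponential form of the assumption, the time must be exponential in a power of $1/\epsilon$.
\end{abstract}

\section{Introduction}

Hardness results for learning neural networks usually rely on carefully chosen weights, so one may hope that typical networks are easy to learn. Daniely, Srebro and Vardi \cite{DSV} confirmed this at constant accuracy. They showed that a random constant-depth network of size $\bar d$ with a Lipschitz activation can be learned to error $\epsilon$, under any distribution on the sphere, in time $\bar d^{\,\mathrm{poly}(1/\epsilon)}$. This is a polynomial-time approximation scheme (PTAS). Their central open question is whether there is a \emph{fully} polynomial scheme, running in time $\mathrm{poly}(\bar d,1/\epsilon)$.

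There is a good reason to expect one. On Gaussian inputs, the weights of a random depth-$2$ ReLU network can be recovered from moments of a fixed order, and then any accuracy is within reach. A lower bound, moreover, has little to work with. The weights are independent Gaussians, the distribution cannot depend on them, and the PTAS already reveals most of the target function.

In this paper we show that the remaining part of the function can still be hard to learn. Our main result is an unconditional lower bound for low-degree learners, a standard model for moment and spectral methods. It holds for every non-affine Lipschitz activation, including ReLU and the sigmoid, and shows that the exponent of the sample size must tend to infinity as $\epsilon\to0$. Our second result applies to all algorithms. It shows, under a standard lattice assumption, that a fully polynomial scheme does not exist for general Lipschitz activations.

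The idea behind the main result is to spread the information in the labels over many scales. The inputs are the leaves of a tree of nested sets with small intersections. Each step down the tree exposes moments of a higher order, but on far fewer coordinates. The number of inputs grows exponentially with the height of the tree. We prove that the width needed to hide the individual neurons does not grow with the height at all.

\subsection{Results}

We take inputs on the unit sphere $\sphere^{d-1}$ and standard Gaussian weights in the first layer. In later layers the weights are centered Gaussians whose variance is the inverse of the fan-in. Up to scaling the input by $\sqrt d$, this is the Xavier model of \cite{DSV}. A random depth-$2$ network of width $k$ is thus
\begin{equation}\label{eq:net}
f(x)=\frac1{\sqrt k}\sum_{i=1}^k a_i\,\sigma(\inner{w_i,x}),
\end{equation}
where the neurons $\omega_i=(a_i,w_i)$ are independent standard Gaussian vectors.

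A learner receives independent inputs $x_1,\ldots,x_m,x\sim\Dcal$ and the labels $f(x_1),\ldots,f(x_m)$, and outputs a prediction $h$ of $f(x)$. It has \emph{degree $D$} if, for every value of the inputs and of its random coins, $h$ is a polynomial of degree at most $D$ in the labels. The coefficients may depend arbitrarily on $\Dcal$ and on all the inputs, and they need not be bounded or efficiently computable. Kernel regression with any kernel has degree $1$. This includes polynomial regression, which suffices for the PTAS. A contraction of $D$ empirical moment tensors $\frac1m\sum_jf(x_j)x_j^{\otimes r}$, of any orders $r$, has degree $D$. As usual in this model, we use the squared loss.

\begin{theorem}\label{thm:main}
Let $\sigma$ be Lipschitz and not affine. For every integer $C\ge2$ there are $\epsilon,c>0$ such that the following holds for all large $d$. There is a distribution $\Dcal$ on $\sphere^{d-1}$ such that, for the random network \eqref{eq:net} with $k=d$, every learner of degree at most $d^c$ that uses at most $d^C$ examples satisfies
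\[
\E\,(h-f(x))^2\ge\epsilon^2 .
\]
For ReLU one can take $\epsilon=C^{-O(C)}$. That is, at a small fixed accuracy $\epsilon$ such learners need $d^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$ examples.
\end{theorem}

The theorem is in the regime of the PTAS, where $\epsilon$ is fixed and the width grows. It rules out even a sample size of $F(\epsilon)\cdot\mathrm{poly}(d)$ for an arbitrary function $F$. The obstacle is not statistical, since the network has $O(d^2)$ parameters and exhaustive search learns it from $\mathrm{poly}(d/\epsilon)$ examples. Nor are low-degree learners too weak to express the known method for benign inputs, as the next proposition confirms.

\begin{proposition}\label{prop:uniform}
Let $\sigma$ be ReLU, let $k=d$, and let $\Dcal$ be uniform on $\sphere^{d-1}$. For every $\epsilon>0$ there is a constant $D$ such that, for all large $d$, some learner of degree $D$ achieves $\E(h-f(x))^2\le\epsilon^2$ with $d^{50}$ examples.
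\end{proposition}

We turn to general algorithms, namely probabilistic Turing machines that are given $d$ and $\epsilon$. An algorithm may ask for any input coordinate, any training label, or the value of $\sigma$ at any rational point, to within $2^{-b}$. Such a request costs $b$ steps and may receive any answer of that accuracy. As in \cite{DSV}, the algorithm \emph{learns} if $\E|h-f(x)|\le\epsilon$ for all $d$, $\epsilon$ and $\Dcal$.

In the Learning with Errors (LWE) problem with modulus $q=q(n)$, a secret $s\in\Z_q^n$ is drawn uniformly. The task is to distinguish independent samples
\[
\big(A,\ (\inner{A,s}+e)/q \bmod 1\big),\qquad A\text{ uniform in }\Z_q^n,\quad e\sim\mathcal N(0,n),
\]
from uniform elements of $\Z_q^n\times\R/\Z$. We call $q$ \emph{hard} if every algorithm with running time $\mathrm{poly}(q)$ has advantage $o(1)$. The \emph{LWE assumption} is that $2^{\lceil r\log_2n\rceil}$ is hard for every integer $r\ge2$. It follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors \cite{Regev,PRS}. The \emph{subexponential LWE assumption} is that $2^{\lceil n^\kappa\rceil}$ is hard for some rational $\kappa\in(0,1/2)$.

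\begin{theorem}\label{thm:lwe}
There is a $\frac32$-Lipschitz activation $\sigma$, equal to ReLU outside $[-2,-1]$ and within $10^{-3}$ of it everywhere, with the following property. Fix any depth of at least $2$ and any hidden widths, with at least two neurons in the first hidden layer and a single output.
\begin{enumerate}
\item Under the LWE assumption, no algorithm learns random networks of this architecture in time $\mathrm{poly}(d,1/\epsilon)$.
\item Under the subexponential LWE assumption, there is $c>0$ such that no algorithm learns them in time $2^{O((d/\epsilon)^c)}$.
\end{enumerate}
\end{theorem}

Hence, for general Lipschitz activations, the question of \cite{DSV} has a negative answer under LWE. By the second item, the exponent $\mathrm{poly}(1/\epsilon)$ cannot even be replaced by $(1/\epsilon)^{o(1)}$.

Each theorem has a limitation. Theorem~\ref{thm:main} restricts the learner. Theorem~\ref{thm:lwe} uses a specially constructed activation, chosen at random once and for all, although an explicit one suffices if the labels carry inverse-polynomial noise. We do not prove hardness against all algorithms for ReLU itself.

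\subsection{Related work}

\paragraph{Learning neural networks efficiently.}
Moment and tensor methods learn non-degenerate depth-$2$ networks on Gaussian inputs in polynomial time \cite{JSA,ATV}. Proposition~\ref{prop:uniform} is only a low-degree version of this approach. Recent work removes the non-degeneracy condition when the output weights are positive, again for Gaussian inputs \cite{DDWZ,Zheng}. Theorem~\ref{thm:main} shows that low-degree methods need assumptions on the distribution even when the weights are completely random.

\paragraph{Hardness of learning neural networks.}
Cryptographic hardness is known on Gaussian inputs for worst-case weights \cite{DV21,CGKM,LZZ} and for slightly perturbed worst-case weights \cite{DSVsmooth}. Daniely and Vardi \cite{DV20} treat random weights, but their input distribution depends on the weights. The statistical query bounds of \cite{Das,AAK} concern random networks of growing depth. At constant depth, the barrier noted in \cite{DSV} is that kernel methods cannot give a fully polynomial scheme \cite{YS}. That barrier is present already for a single neuron on Gaussian inputs, which other methods learn easily.

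The closest predecessor of Theorem~\ref{thm:lwe} is by Song, Zadik and Bruna \cite{SZB}. They derive hardness of a noisy periodic neuron, whose frequency grows with the dimension, from lattice problems. They also show that lattice reduction learns this neuron when there is no noise. We use their connection between periodic neurons and lattices. The additional steps are to obtain one fixed Lipschitz activation and to remove the noise, for which we adapt the reprogramming argument familiar from random-oracle proofs.

\paragraph{Low-degree lower bounds.}
The low-degree framework for estimation is due to Schramm and Wein \cite{SW}. The closest predecessor of Theorem~\ref{thm:main} is Wein's lower bound for decomposing a random tensor \cite{Wein}, which is also a noiseless sum of independent terms. There the number of observations is at most quadratic in the number of terms, whereas we need an arbitrarily large power. Like \cite{Wein,SohnWein}, we construct a dual certificate from orthogonal polynomials in the underlying independent variables. Our sets are nested versions of the designs of Nisan and Wigderson \cite{NW}, and the level-by-level subtraction in Section~\ref{sec:param} borrows the idea of counterterms from perturbative renormalization. Low-degree bounds do not imply hardness for all algorithms \cite{Mao}. In particular, they do not cover lattice reduction applied to exact labels \cite{ZSWB}.

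\section{Proof of Theorem \ref{thm:main}}

\subsection{Notation}

Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials, and write $\sigma=\sum_l\hat\sigma_lh_l$. Fix an integer $L\ge2$, put $K=20L^3$, and fix $\nu\ge K^L$ with $\hat\sigma_\nu\ne0$. Such a $\nu$ exists because a non-affine Lipschitz function is not a polynomial.

We work in dimension $n\to\infty$ with degree $D=\lceil n^{c_0}\rceil$, where $0<c_0\le1/(10\nu)$. Implicit constants may depend on $\sigma$, $L$ and $\nu$. The letter $Q$ stands for a quantity $D^{O(1)}$ whose exponent does not depend on $c_0$, and it may change from line to line. Only finitely many such exponents occur. We take $c_0$ so small that every $Q$ is at most $\sqrt n$.

Until Section~\ref{sec:conclude}, all functions are functions of a single standard Gaussian neuron $\omega=(a,w)\in\R\times\R^n$, and $\|\cdot\|_q$ is the $L^q$ norm. For $A\subseteq[n]$, let $\E_A$ be the conditional expectation given $a$ and $(w_r)_{r\in A}$. A \emph{monomial} is a function $H=h_{\alpha_0}(a)\prod_{r\in[n]}h_{\alpha_r}(w_r)$. Its degree is $\sum_{r\ge0}\alpha_r$, its \emph{support} is $\{r\in[n]:\alpha_r>0\}$, and its \emph{size} is the cardinality of its support. We write $F^{\le s}$ for the orthogonal projection of $F$ onto the monomials of size at most $s$, of any degree.

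We use formal power series whose coefficients are functions with finite moments of all orders. The homogeneous part of order $j$ of a series $\Theta$ is denoted $[\Theta]_j$.

\subsection{Some preliminaries}

We need three standard facts \cite{OD}. First, for a unit vector $x$,
\begin{equation}\label{eq:ridge}
h_l(\inner{w,x})=\sum_{|\alpha|=l}\sqrt{l!/\alpha!}\;x^\alpha\prod_r h_{\alpha_r}(w_r).
\end{equation}
In particular, $\E_Ah_l(\inner{w,x})$ is a polynomial of degree at most $l$ with $L^2$ norm $\|x_A\|^l$, where $x_A$ is the restriction of $x$ to $A$. Second, by hypercontractivity, a polynomial $P$ of degree $l$ satisfies
\begin{equation}\label{eq:hyper}
\|P\|_q\le q^{l/2}\|P\|_2\qquad(q\ge2).
\end{equation}
Third, if $F$ depends only on $a$ and $(w_r)_{r\in U}$, then
\begin{equation}\label{eq:ES}
F^{\le s}=\sum_{B\subseteq U,\ |B|\le s}\ \sum_{A\subseteq B}(-1)^{|B\setminus A|}\,\E_AF .
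\end{equation}

\subsection{Defining the input distribution}

Put $n_t=\lfloor n^{1/K^t}\rfloor$ for $0\le t<L$, and $n_L=\lfloor n^{1/\nu}\rfloor$. For $1\le t\le L$ put
\[
b_t=10K^{t-1},\qquad s_t=2Lb_t=K^t/L^2 .
\]
Note that $n_t^{s_t}\le n^{1/L^2}$, $n_L^\nu\le n$ and $s_L<\nu$. Consider the complete $n$-ary tree with the root at level $0$ and the leaves at level $L$.

\begin{lemma}\label{lem:design}
One can assign to each node $v$ at level $t$ a set $U_v\subseteq[n]$ of size $n_t$, contained in the set of its parent, so that any $2\le i\le D$ distinct siblings $u_1,\ldots,u_i$ at level $t$ satisfy
\begin{equation}\label{eq:expand}
\sum_l|U_{u_l}|-\Big|\bigcup_lU_{u_l}\Big|<\frac{b_ti}2 .
\end{equation}
\end{lemma}

\begin{proof}
Given the set of a parent, choose the sets of its children independently and uniformly. Expose the elements of $i$ fixed children one at a time. Each of the $in_t$ elements repeats an earlier one with conditional probability at most $2in_t/n_{t-1}$. So \eqref{eq:expand} fails with probability at most
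\[
\big(2D^2n_t^2/n_{t-1}\big)^{b_ti/2}\le\big(n^{-1/(2K^{t-1})}\big)^{b_ti/2}=n^{-5i/2}.
\]
There are at most $n^i$ families of $i$ children, so a good choice exists for each parent.
\end{proof}

The case $i=2$ shows that siblings at level $t$ share fewer than $b_t$ elements. By passing to ancestors, the same holds for any two distinct nodes at level $t$. For each of the $n^L$ leaves $v$, define
\[
x_v=\mathbf 1_{U_v}/\sqrt{n_L}\in\sphere^{n-1},\qquad \phi_v(\omega)=a\,\sigma(\inner{w,x_v}).
\]
Thus $f(x_v)=k^{-1/2}\sum_i\phi_v(\omega_i)$. We will show that a label cannot be predicted even from all the other labels.

\begin{theorem}\label{thm:loo}
Let $k\ge n^{120}$. For every leaf $v^*$ and every polynomial $F$ of degree at most $D$ in the labels $(f(x_v))_{v\ne v^*}$,
\[
\E\,(F-f(x_{v^*}))^2\ge(1-o(1))\,\hat\sigma_\nu^2 ,
\]
where the $o(1)$ term does not depend on $k$, $v^*$ or $F$.
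\end{theorem}

The essential point is that the exponent $120$ does not depend on $L$. To deduce Theorem~\ref{thm:main}, take $n=\lfloor d^{1/120}\rfloor$ and $L=120C+1$. Let $\Dcal$ be uniform on the points $x_v$, padded with zeros. Since $d^C\le n^L/2$, the test point is absent from the sample with probability at least $1/2$. Conditioning on the inputs and the coins and applying Theorem~\ref{thm:loo} gives the claim with $\epsilon=|\hat\sigma_\nu|/2$ and $c=c_0/121$. For ReLU and even $\nu$ we have $\hat\sigma_\nu^2=((\nu-3)!!)^2/(2\pi\,\nu!)=\Theta(\nu^{-5/2})$. So $\nu=K^L$ gives $\epsilon=C^{-O(C)}$.

To prove Theorem~\ref{thm:loo}, we will find a function $g$ of the weights that is orthogonal to every $F$ and correlated with $f(x_{v^*})$. The generating function of the products of labels is a product over the neurons of the series $\exp(\sum_{v\ne v^*}\theta_v\phi_v)$. As we will see, an algebraic identity among the Hermite coefficients of this series yields such a $g$, in which the terms of order $j$ are discounted by about $k^{-j/2}$. A direct expansion bounds these terms only by $n^{O(Lj)}$. The next two subsections reduce the bound to $n^{O(j)}$, with an absolute constant in the exponent.

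\subsection{A change of parameters}\label{sec:param}

Let $p$ be a constant, to be fixed in Lemma~\ref{lem:small}, and put $p_t=L^{L+1-t}p$ for $1\le t\le L+1$. For a node $v$ at level $t\ge1$, let $\Mcal_v$ be the set of monomials supported in $U_v$ that have size at most $s_t$ and degree at most $p_t$. Then $|\Mcal_v|=O(n^{1/L^2})$. For $j\le L$, let $\Pi_{v,j}$ be the orthogonal projection onto the members of $\Mcal_v$ of degree at most $jp_{t+1}$. Put $\Mcal_{\rm root}=\emptyset$ and $\Mcal=\bigcup_v\Mcal_v$. For an internal node $v$ put
\[
\Pcal_v=\Big(\bigcup_{u\text{ child of }v}\Mcal_u\Big)\setminus\Mcal_v ,\qquad\text{so that }|\Pcal_v|\le n^2 .
\]
The members of $\Pcal_{\rm root}$ have size at most $s_1$, and include the constant monomial. If $v$ is at level $t\ge1$, the members of $\Pcal_v$ have size in $(s_t,s_{t+1}]$. Since $s_t\ge b_t$, the support of such a monomial determines $v$. Hence the sets $\Pcal_v$ partition $\Mcal$.

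Introduce a variable $z_v$ for each leaf and a variable $z_H$ for each $H\in\Mcal$. We define formal series in $z$ from the leaves upward. Start with
\[
\Psi_v^{(0)}=\begin{cases}\exp(z_v\phi_v)&\text{if $v$ is a leaf,}\\[2pt]
\exp\big(\sum_{H\in\Pcal_v}z_HH\big)\prod_{u\text{ child of }v}\Psi_u&\text{otherwise.}\end{cases}
\]
If $v$ is not the root, make $L$ subtractions:
\begin{equation}\label{eq:subtract}
\Psi_v^{(j)}=\Psi_v^{(j-1)}\exp\big(-\Pi_{v,j}[\Psi_v^{(j-1)}]_j\big)\quad(1\le j\le L),\qquad \Psi_v=\Psi_v^{(L)}.
\end{equation}
Finally let $\Psi=\Psi_{\rm root}^{(0)}$. The $j$th subtraction does not change the orders below $j$. Therefore
\begin{equation}\label{eq:after}
[\Psi_v]_j=(1-\Pi_{v,j})[\Psi_v^{(j-1)}]_j\qquad(1\le j\le L).
\end{equation}

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item $[\Psi]_1=\sum_{H\in\Mcal}z_HH+\sum_vz_v\tilde\phi_v$, where $\tilde\phi_v-\phi_v\in\mathrm{span}\,\Mcal$.
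\item Let $\theta=(\theta_v)$ be variables indexed by the leaves, and let $\kappa(\theta)$ be a scalar series without constant term. There are series $z(\theta)$ without constant terms such that $z_v(\theta)=\theta_v$ for every leaf $v$, and $\Psi(z(\theta))=\exp(\sum_v\theta_v\phi_v-\kappa(\theta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be at level $t\ge1$. If $z_H$ occurs in $\Psi_v^{(j)}$, then $H$ has size greater than $s_t$, so $\Pi_{v,1}H=0$. The first item follows by induction up the tree.

For the second item, the construction gives
\[
\log\Psi=\sum_vz_v\phi_v+\sum_{H\in\Mcal}(z_H-c_H(z))H
\]
for polynomials $c_H$ without constant terms. Every monomial subtracted at $v$ has size at most $s_t$. So $c_H$ involves only the leaf variables and the variables $z_{H'}$ with $H'$ of larger size than $H$. We can therefore solve for the $z_H$ in decreasing order of size, making the coefficient of the constant monomial $-\kappa(\theta)$ and that of every other $H$ zero.
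\end{proof}

\subsection{Some technical lemmas}

In this subsection, $z$ is any complex vector with $\|z\|_\infty\le1$. We first show that the subtractions remove nearly all the monomials of small size, although they act only on monomials of bounded degree.

\begin{lemma}\label{lem:small}
There is $p=p(L,\nu)$ such that, for every node $v$ at level $t\ge1$ and every $1\le j\le L$,
\[
\big\|[\Psi_v]_j^{\le s_t}\big\|_{2D}\le1/n .
\]
\end{lemma}

\begin{proof}
A \emph{word} is a product $\phi_{v_1}\cdots\phi_{v_e}H_1\cdots H_l$, with repetitions allowed. Its \emph{weight} is $ep+\sum_i\deg H_i$. We claim that for $j\le L$ and all $i$, the function $[\Psi_v^{(i)}]_j$ is a linear combination of words with at most $j$ factors and weight at most $jp_{t+1}$. We also claim that the absolute values of the coefficients sum to $O(n^B)$, where $B$ depends only on $L$. Here the implicit constant may depend on $p$.

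Both claims follow by induction along the construction. The weight bound holds for $z_v\phi_v$, for $z_HH$ with $H\in\Pcal_v$, for the children, and for each subtracted term, and it is preserved by products. As for the coefficients, $\Pcal_v$ has at most $n^2$ members. A part of order at most $L$ in a product of $n+1$ series has $O(n^L)$ terms, each with at most $L$ factors. A projection $\Pi_{v,j}$ maps a word to $O(n)$ monomials with coefficients $O(1)$. The number of such steps between a leaf and the root is bounded in terms of $L$. This proves the claims, and we set $p=4\nu\lceil B+4\rceil$.

Now fix one of these words, $W$, and a set $A\subseteq U_v$ with $|A|\le s_t$. Let $A'$ be the union of $A$, the supports of the monomials in $W$, and the pairwise intersections of the sets of the distinct leaves in $W$. Then $|A'|=O(1)$. If the leaf $u$ occurs $e_u\ge1$ times in $W$, conditional independence gives
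\[
\E_{A'}W=\prod_iH_i\cdot\prod_ua^{e_u}\,\E_{A'}\big[\sigma(\inner{w,x_u})^{e_u}\big].
\]
Expand $\sigma^{e_u}$ in Hermite polynomials. Its coefficients are $O(1)$, and $\|(x_u)_{A'}\|=O(n_L^{-1/2})$. By \eqref{eq:ridge} and \eqref{eq:hyper}, the terms of degree $l\ge p$ contribute at most
\[
O(1)\sum_{l\ge p}\Big(O\big(\sqrt{D/n_L}\big)\Big)^l=O(n_L^{-p/4})=O(n^{-B-4})
\]
to the conditional expectation, in $L^{4DL}$. Drop these terms. The product becomes a polynomial whose degree is at most the weight of $W$, because $e_u+p-1\le e_up$. There are at most $2L$ factors, each of $L^{4DL}$ norm at most $Q$. By H\"older's inequality, the product has changed by at most $Qn^{-B-4}$ in $L^{2D}$. Applying $\E_A$, we find that $\E_AW$ is within $Qn^{-B-4}$ of the range of $\Pi_{v,j}$.

Let $F=[\Psi_v^{(j-1)}]_j$. The sum \eqref{eq:ES} for $F^{\le s_t}$ has $O(n)$ terms. Hence $F^{\le s_t}=P+\eta$, where $P$ is in the range of $\Pi_{v,j}$ and $\|\eta\|_{2D}\le Qn^{-3}$. By \eqref{eq:after} we have $[\Psi_v]_j^{\le s_t}=\eta-\Pi_{v,j}\eta$, and by \eqref{eq:hyper} this has $L^{2D}$ norm at most $Qn^{-3}\le1/n$.
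\end{proof}

We say that a series $\Theta$ with constant term $1$ is \emph{$(M,R)$-bounded}, where $R\ge1$, if
\[
\big\|\E_A[\Theta]_j\big\|_{2D/j}\le R^j\qquad\text{for all }1\le j\le D,\ |A|\le M,\ \|z\|_\infty\le1 .
\]
The next two lemmas track this property through the two operations in the construction.

\begin{lemma}\label{lem:multiply}
Let $\Theta$ be $(M,R)$-bounded. Let $P=\sum_{H\in\Mcal}r_H(z)H$ be homogeneous of order $i\ge1$ in $z$, with $\sum_H|r_H(z)|\le S^i$ for $\|z\|_\infty\le1$. Then $\Theta e^P$ is $(M-p_1D,\,R+QS)$-bounded.
\end{lemma}

\begin{proof}
We have $[\Theta e^P]_j=\sum_{l\le j/i}[\Theta]_{j-il}P^l/l!$. Expand $P^l$ into products $H_1\cdots H_l$. Given $A$, let $A'$ be its union with the supports of these monomials, so that $|A'|\le|A|+p_1D\le M$. By Jensen's and H\"older's inequalities and \eqref{eq:hyper},
\[
\big\|\E_A\big([\Theta]_{j-il}H_1\cdots H_l\big)\big\|_{2D/j}\le\big\|H_1\cdots H_l\,\E_{A'}[\Theta]_{j-il}\big\|_{2D/j}\le Q^lR^{j-il}.
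\]
The total is at most $\sum_l(QS)^{il}R^{j-il}\le(R+QS)^j$.
\end{proof}

Multiplying $n$ bounded series could increase $R$ by a factor of $n$. The following lemma is the heart of the proof. It shows that after the subtractions the loss is only about $n^{2/L}$.

\begin{lemma}\label{lem:product}
Let $M=O(D)$. Suppose that the children $u$ of a node are at level $t$ and that every $\Psi_u$ is $(M,R)$-bounded. Then $\prod_u\Psi_u$ is $(M-b_tD,\,Qn^{2/L}R)$-bounded.
\end{lemma}

\begin{proof}
Write $b=b_t$ and $s=s_t$. Fix $j\le D$ and a set $A$ with $|A|\le M-bD$. The part of order $j$ is the sum of $\prod_{l=1}^i[\Psi_{u_l}]_{j_l}$ over all compositions $j=j_1+\cdots+j_i$ and all children $u_1<\cdots<u_i$. Call a factor \emph{long} if $j_l>L$. Split each other factor into its \emph{small} part $[\Psi_{u_l}]_{j_l}^{\le s}$ and the remainder, which we call \emph{wide}, and expand the product.

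Consider a resulting term $F_1\cdots F_i$, and put
\[
A_l=U_{u_l}\cap\Big(A\cup\bigcup_{l'\ne l}U_{u_{l'}}\Big),\qquad\text{so that }|A_l|\le|A|+bD\le M .
\]
The factors are independent given $a$ and the coordinates in $A\cup\bigcup_lA_l$. Hence
\begin{equation}\label{eq:factor}
\E_A\prod_lF_l=\E_A\prod_l\E_{A_l}F_l .
\end{equation}
If $r$ of the factors are small, H\"older's inequality and Lemma~\ref{lem:small} bound the $L^{2D/j}$ norm of \eqref{eq:factor} by $(2R)^jn^{-r}$. Moreover, \eqref{eq:factor} vanishes unless $|A_l|>s$ for every wide factor.

It remains to count the nonzero terms. Call a child $u$ \emph{heavy} if $|U_u\cap A|\ge b$. Any $b$ coordinates lie in at most one child, so there are at most $M^b$ heavy children. In a nonzero term, a wide factor whose child is not heavy shares more than $s-b\ge Lb$ coordinates with the other children of the term. A coordinate that lies in $e\ge2$ of these children is counted $e\le2(e-1)$ times in this way. By \eqref{eq:expand}, the total count is less than $bi$. So at most $i/L\le j/L$ wide factors have a child that is not heavy. There are also at most $j/L$ long factors.

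There are at most $8^j$ ways to choose the composition, the small factors, and the wide factors that have heavy children. Given these, the children can be chosen in at most $n^r\cdot n^{2j/L}\cdot M^{bj}$ ways. The sum of the norms is therefore at most $(16M^bn^{2/L}R)^j$.
\end{proof}

\begin{lemma}\label{lem:root}
$\Psi$ is $(\nu,Qn^5)$-bounded.
\end{lemma}

\begin{proof}
For a leaf $v$ we have $\|\phi_v\|_{2D}=O(D)$, so $\Psi_v^{(0)}$ is $(M,Q)$-bounded for every $M$. We start with $M$ equal to a large constant multiple of $D$. It then stays above $\nu$ through the $O(1)$ applications of the last two lemmas on the way to the root.

Suppose that $\Psi_v^{(j-1)}$ is $(M,R)$-bounded. Conditioning on the support of $H\in\Mcal_v$ shows that its coefficient in $[\Psi_v^{(j-1)}]_j$ is at most $R^j$ in absolute value. So Lemma~\ref{lem:multiply} applies to \eqref{eq:subtract} with $S=|\Mcal_v|R$. Each subtraction thus multiplies $R$ by at most $Qn^{1/L^2}$, and the $L$ subtractions together multiply it by at most $Qn^{1/L}$.

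At an internal node, the product over the children multiplies $R$ by $Qn^{2/L}$, and the factor $\exp(\sum_{H\in\Pcal_v}z_HH)$ adds at most $Qn^2$. By induction, at level $t$ we can take $R=Qn^{2+3(L-t)/L}$.
\end{proof}

\subsection{Concluding the proof of Theorem \ref{thm:loo}}\label{sec:conclude}

We attach a test function $\tau_\gamma$ to each variable $z_\gamma$. For $H\in\Mcal$ let $\tau_H=H$. For a leaf $v$ let
\[
\tau_v=\binom{n_L}{\nu}^{-1/2}\sum_{A\subseteq U_v,\ |A|=\nu}a\prod_{r\in A}w_r .
\]
Since $\nu>s_L>b_L$, the test functions are orthonormal, and $\tau_v$ is orthogonal to $\phi_u$ for $u\ne v$. By \eqref{eq:ridge},
\[
\beta:=\E[\tau_v\phi_v]=\hat\sigma_\nu\sqrt{\nu!\tbinom{n_L}{\nu}/n_L^\nu}=(1-o(1))\hat\sigma_\nu .
\]
Define the formal series $\mu_\gamma(z)=\E[\tau_\gamma(\Psi-1)]$. The next lemma recovers $z_{v^*}$ from these moments.

\begin{lemma}\label{lem:inverse}
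There is a real polynomial $G(\mu)=\mu_{v^*}+\sum_{2\le|\alpha|\le D}G_\alpha\mu^\alpha$ such that $G(\mu(z))-\beta z_{v^*}$ has no terms of order at most $D$, and $\sum_{|\alpha|=j}G_\alpha^2\le n^{56j}$ for every $j$.
\end{lemma}

\begin{proof}
Each test function is a combination of monomials of size at most $\nu$, whose coefficients have absolute sum at most $\sqrt n$. So Lemma~\ref{lem:root} and homogeneity give
\[
\|[\mu(z)]_j\|_\infty\le(n^6\|z\|_\infty)^j\qquad(1\le j\le D).
\]
Let $\Lambda z$ be the linear part of $\mu(z)$, and let $N(z)$ be the sum of its parts of orders $2,\ldots,D$. By Lemma~\ref{lem:structure},
\[
(\Lambda z)_v=\beta z_v,\qquad(\Lambda z)_H=z_H+\sum_v\Lambda_{Hv}z_v ,
\]
and the bound above gives $\sum_v|\Lambda_{Hv}|\le n^6$. Hence $\Lambda^{-1}$ has norm at most $n^7$ as an operator on $\ell_\infty$.

On the complex polydisc $\|z\|_\infty\le2n^{-20}$ we have $\|\Lambda^{-1}N(z)\|_\infty\le8n^{-21}$. By Cauchy's estimate, $\Lambda^{-1}N$ is $(8/n)$-Lipschitz on the polydisc $\|z\|_\infty\le n^{-20}$. So whenever $\|\mu\|_\infty\le n^{-28}$, the map $z\mapsto\Lambda^{-1}(\mu-N(z))$ is a contraction of the smaller polydisc into itself. Its fixed point $Z(\mu)$ is a uniform limit of polynomials in $\mu$ with real coefficients, and $Z(\Lambda z+N(z))=z$ near the origin.

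Let $G$ be the Taylor polynomial of degree $D$ of $\beta Z_{v^*}$. It has the required linear part and satisfies the required identity. Since $|\beta Z_{v^*}|\le1$ on the torus of radius $n^{-28}$, Parseval's identity gives the bound on the coefficients.
\end{proof}

We now return to the $k$ neurons. Call a multi-index $\alpha$ \emph{admissible} if $1\le|\alpha|\le D$ and it does not involve the constant monomial. For such an $\alpha$, list its indices with multiplicity as $\gamma_1,\ldots,\gamma_j$, and put
\[
S_\alpha=\frac1{(k)_j}\sum_{i_1,\ldots,i_j\text{ distinct}}\ \prod_{l=1}^j\tau_{\gamma_l}(\omega_{i_l}),\qquad (k)_j=k(k-1)\cdots(k-j+1).
\]
The non-constant test functions are centered and orthonormal. So the $S_\alpha$ are orthogonal, and $\E S_\alpha^2=\alpha!/(k)_j\le(2D/k)^j$. Our certificate is
\[
g=\sum_{\alpha\text{ admissible}}G_\alpha S_\alpha ,
\]
whose term of order one is $\frac1k\sum_i\tau_{v^*}(\omega_i)$. Since $k\ge n^{120}$,
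\begin{equation}\label{eq:norm}
\E g^2\le\frac1k+\sum_{j\ge2}\Big(\frac{2Dn^{56}}k\Big)^j\le\frac1k+\frac{2n^{114}}{k^2}=\frac{1+o(1)}k .
\end{equation}
For $|\alpha|\ge2$, the function $S_\alpha$ is orthogonal to every function of a single neuron. Therefore
\begin{equation}\label{eq:corr}
\E[g\,f(x_{v^*})]=\beta/\sqrt k .
\end{equation}

It remains to check that $g$ is orthogonal to $F$. Set $\theta_{v^*}=0$, and consider the formal series
\[
\kappa(\theta)=\log\E\exp\Big(\sum_v\theta_v\phi_v\Big),\qquad \psi=\exp\Big(\sum_v\theta_v\phi_v-\kappa(\theta)\Big).
\]
By Lemma~\ref{lem:structure}, $\psi=\Psi(z(\theta))$ with $z_{v^*}(\theta)=0$. Write $\mu=\mu(z(\theta))$. The coordinate of $\mu$ at the constant monomial is $\E\psi-1=0$, and every other coordinate is $\E[\tau_\gamma\psi]$. Since the neurons are independent, $\E[S_\alpha\prod_i\psi(\omega_i)]=\mu^\alpha$ for admissible $\alpha$. It follows that
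\[
\E\Big[g\exp\Big(\sqrt k\sum_{v\ne v^*}\theta_vf(x_v)\Big)\Big]=e^{k\kappa(\theta)}\,\E\Big[g\prod_{i=1}^k\psi(\omega_i)\Big]=e^{k\kappa(\theta)}G(\mu).
\]
By Lemma~\ref{lem:inverse}, the right side has no terms of order at most $D$ in $\theta$. Comparing coefficients, $g$ is orthogonal to every product of at most $D$ labels other than $f(x_{v^*})$. So $\E[gF]=0$. The Cauchy--Schwarz inequality, \eqref{eq:norm} and \eqref{eq:corr} now give
\[
\E(F-f(x_{v^*}))^2\ge\frac{(\E[g\,f(x_{v^*})])^2}{\E g^2}\ge(1-o(1))\hat\sigma_\nu^2 .
\]
This proves Theorem~\ref{thm:loo}, and with it Theorem~\ref{thm:main}. \qed

\section{Proof of Proposition \ref{prop:uniform}}

Put $\bar w_i=w_i/\|w_i\|$ and $\alpha_i=a_i\|w_i\|/\sqrt d$. For the test point $x$, put $t_i=\sqrt d\inner{\bar w_i,x}$. With $T_j=\sum_i\alpha_i\bar w_i^{\otimes j}$, we have
\[
f(x)=\frac12\inner{T_1,x}+\frac1{2\sqrt d}\sum_i\alpha_i|t_i| .
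\]
The error bounds below hold in every fixed $L^q$.

Since ReLU is homogeneous, the learner can rescale each example by a random radius to make the training inputs standard Gaussian. For $j\in\{1,20,22\}$ we have $\hat\sigma_j\ne0$, so the expectation of the label times the $j$th Hermite tensor of the input is a nonzero constant times $T_j$. The empirical average is linear in the labels. With $m=d^{50}$, it estimates $T_j$ with Frobenius error $O(d\cdot d^{11}/\sqrt m)=O(d^{-13})$.

Let $u_i=\bar w_i^{\otimes10}$. Flattening $T_{20}$, and contracting $T_{22}$ twice with $\sqrt d\,x$, gives estimates $X$ and $Y$ of the $d^{10}\times d^{10}$ matrices $\sum_i\alpha_iu_iu_i^\top$ and $\sum_i\alpha_it_i^2u_iu_i^\top$. The Gram matrix of the $u_i$ is within $O(d^{-4})$ of the identity in Frobenius norm, and $\max_i(|\alpha_i|+|t_i|)=d^{o(1)}$. Replace the $u_i$ by the nearest orthonormal system. We see that $X$ and $Y$ are within $O(d^{-3})$, in trace norm, of commuting matrices whose nonzero joint eigenvalues are $(\alpha_i,\alpha_it_i^2)$. Hence, for a fixed odd polynomial $P$,
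\[
\mathrm{tr}\,P(X,Y)=\sum_iP(\alpha_i,\alpha_it_i^2)+o(1).
\]

The learner outputs its estimate of $\frac12\inner{T_1,x}$ plus $\mathrm{tr}\,P(X,Y)/(2\sqrt d)$. This has degree at most $\deg P$. The variables $P(\alpha_i,\alpha_it_i^2)-\alpha_i|t_i|$ are independent and centered. So as $d\to\infty$ the squared error tends to $\frac14\E(P(\alpha,\alpha t^2)-\alpha|t|)^2$, where $\alpha$ and $t$ are independent standard Gaussians.

This limit can be made arbitrarily small. First approximate $|t|$ by an even polynomial. Then, in each term $\alpha t^{2l}$, approximate $\alpha$ by an odd polynomial divisible by $\alpha^l$. The latter is possible because polynomials are dense in $L^2(\alpha^{2l}e^{-\alpha^2/2}d\alpha)$. \qed

\section{Proof of Theorem \ref{thm:lwe}}

We concentrate the inputs near one point of the sphere, so that each neuron sees only a short interval of the activation. On certain intervals the activation will be periodic, which connects the labels to LWE. It will also have a random fine structure, which takes the place of the LWE noise. The notation in this section is independent of the previous ones, and constants may depend on the architecture.

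\subsection{Defining the activation and the input distribution}

A \emph{cell} of level $\ell$ is a dyadic interval $J\subset\R/\Z$ of length $2^{-\ell}$. Define a random function on $\R/\Z$ by
\[
g(\theta)=\mathrm{dist}(\theta,0)+\sum_{\ell\ge1}2^{-\ell-1}\sum_{J\text{ of level }\ell}\xi_J\,\mathrm{dist}(\theta,J^c),
\]
where the $\xi_J$ are independent and uniform in $[-1,1]$. The double sum is $\frac12$-Lipschitz and vanishes at $0$. So the slope of $g$ lies in $[\frac12,\frac32]$ on $[0,\frac12]$ and in $[-\frac32,-\frac12]$ on $[\frac12,1]$. In particular $g\ge0$, and for every realization of $g$,
\begin{equation}\label{eq:density}
g(\theta)\text{ has density at most $4$ when $\theta$ is uniform.}
\end{equation}

For $n\ge2$ let $I_n=[-1-\frac1n,-1-\frac1{n+1}]$ and $\lambda_n=|I_n|/n^8=\Theta(n^{-10})$. Take independent copies $g_n$ of $g$, and define
\[
\sigma(t)=\lambda_n\,g_n\big((t-\min I_n)/\lambda_n\big)\quad\text{for }t\in I_n,\qquad\sigma(t)=\max(t,0)\quad\text{elsewhere.}
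\]
Every realization is non-negative, $\frac32$-Lipschitz, and within $10^{-3}$ of ReLU.

Let $d=n^2+1$, $\delta=n^{-6}$ and $\rho=\sqrt{1-n^2\delta^2}$. Let $\Dcal_n$ be the distribution of
\[
x=\big(\rho,\ \delta(2\beta-\mathbf 1)\big)\in\sphere^{d-1},\qquad\beta\text{ uniform in }\{0,1\}^{n^2}.
\]
We answer a request for a real number $y$ to within $2^{-b}$ by $2^{-b}\lfloor2^by+U\rfloor$, with a fresh uniform $U\in[0,1]$. We count these variables $U$ among the algorithm's coins.

\subsection{The reduction}

\begin{lemma}\label{lem:reduction}
Let $q$ be one of the moduli in the two assumptions, with $q\ge n^{20}$ for large $n$, and suppose that $q$ is hard. Run a fixed algorithm on $\Dcal_n$ with $\epsilon=n^{-17}$, and stop it after $T=\lfloor q^{1/20}\rfloor$ steps. Then
\[
\Pr_\sigma\big[\,\E|h-f(x)|\le n^{-17}\,\big]\to0\qquad\text{as }n\to\infty.
\]
\end{lemma}

\begin{proof}
Write $g=g_n$ and $\lambda=\lambda_n$. Index the training inputs by $j=1,\ldots,T$ and the test input by $j=0$. Write the first-layer weights as $w_i=(w_{i0},w_i')$. Let $\Ecal$ be the event that $\rho w_{10}$ and $\rho w_{20}$ lie in the middle third of $I_n$, and that all weights above the first layer lie in $[1,2]$. Then $\Pr(\Ecal)=\Omega(n^{-4})$.

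Say that the algorithm \emph{succeeds} if its prediction is within $\lambda/n$ of the test label. If $\sigma$ is such that the expected error is at most $n^{-17}$, then by Markov's inequality the algorithm succeeds with probability $1-O(n^{-2})$ given $\Ecal$. So it is enough to show that, given $\Ecal$ and averaging also over $\sigma$, it succeeds with probability $o(1)$. From now on we condition on $\Ecal$.

\paragraph{Step 1: the phases.}
Since $\sigma\ge0$ and $\sigma(t)=t$ for $t\ge0$, the upper layers act linearly. Thus $f(x)=\sum_ic_i\sigma(\inner{w_i,x})$ with $1\le c_i\le O(1)$. With probability $1-O(1/n)$ we have $\delta\|w_i'\|_1\le n^{-3}$ for $i=1,2$. In that case both neurons stay in $I_n$ on every input, and the labels are
\begin{equation}\label{eq:labels}
y_j=\lambda c_1g(\theta_{1j})+\lambda c_2g(\theta_{2j})+\sum_{i>2}c_i\sigma(\inner{w_i,x_j}).
\end{equation}
Here the \emph{phases} are $\theta_{ij}=u_{i0}+\inner{u_i,\beta_j}\bmod1$, where
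\[
u_i=2\delta w_i'/\lambda,\qquad u_{i0}=(\rho w_{i0}-\delta\inner{w_i',\mathbf 1}-\min I_n)/\lambda .
\]
A variable with a unimodal density bounded by $\eta$ is, modulo $1$, within $O(\eta)$ of uniform in total variation. This applies to each coordinate of $u_i$ with $\eta=O(n^{-4})$, and to $u_{i0}$ given $u_i$ with $\eta=O(n^{-8})$. So, at a cost of $o(1)$, we may assume that the labels are given by \eqref{eq:labels} and that all the coordinates of $(u_{i0},u_i)$, $i=1,2$, are independent and uniform in $\R/\Z$.

Split $\beta$ into $n$ blocks of $n$ bits, and read each block as an integer modulo $q$. This gives $A(\beta)\in\Z_q^n$, which is uniform because $q$ divides $2^n$. For $s\in\Z_q^n$, the quantity $\inner{A(\beta),s}/q$ is a linear form in $\beta$ modulo $1$. Adding it to the phases of a neuron only shifts the uniform vector $u_i$. We may therefore take independent uniform $s_1,s_2$ and write
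\[
\theta_{ij}=u_{i0}+\inner{u_i,\beta_j}+r_{ij}\bmod1,\qquad r_{ij}=\inner{A(\beta_j),s_i}/q .
\]
We call this the \emph{exact} experiment. In the \emph{noisy} experiment we add an independent error $e_{ij}/q$, with $e_{ij}\sim\mathcal N(0,n)$, to each $r_{ij}$. In the \emph{uniform} experiment the $r_{ij}$ are independent and uniform. In all three, the labels are given by \eqref{eq:labels}.

Fix $\ell$ with $T^3\le2^\ell<2T^3$. An experiment evaluates $g$ at $O(T)$ points, which come from the phases, the other neurons and the algorithm's queries. Call a run \emph{bad} if some $\theta_{1j}$ is within $4^{-\ell}$ of an endpoint of its cell of level $\ell$, or within $2^{1-\ell}$ of another evaluation point.

\paragraph{Step 2: the uniform experiment.}
Fix $j$, and condition on all the randomness except $\theta_{1j}$ and $\theta_{2j}$. These two remain independent and uniform. By \eqref{eq:density}, the pair $(\theta_{1j},y_j/\lambda)$ has density at most $4$, and $y_j/\lambda$ lies in an interval of length $O(1)$. So any function of $y_j$ is within $2^{1-\ell}$ of $\theta_{1j}$ with probability $O(2^{-\ell})$. Apart from $\theta_{2j}$, every other evaluation point is such a function. A union bound shows that the run is bad with probability $O(T^22^{-\ell})=o(1)$.

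For $j=0$, the same conditioning fixes the prediction, while $y_0/\lambda$ has density at most $4$. So the algorithm succeeds with probability $O(1/n)$.

\paragraph{Step 3: the noisy experiment.}
Given triples $(A_j,r_{1j},r_{2j})$, we can simulate an experiment in time $\mathrm{poly}(T)$. We choose $\beta_j$ uniformly subject to $A(\beta_j)=A_j$, draw the $u_{i0}$, the $u_i$ and the other weights, and sample the coefficients of $\sigma$ only when they are needed. Working to precision $2^{-T^2}$ changes the probabilities of success and of a bad run by $o(1)$.

Since $q$ is hard, we can replace first the $r_{1j}$ and then the $r_{2j}$ by uniform variables, changing these probabilities by $o(1)$ each time. By Step 2, both probabilities are $o(1)$ in the noisy experiment as well.

\paragraph{Step 4: removing the noise.}
We couple the exact and the noisy experiments. They share all the randomness, except for the coefficients $\xi_{J_j}$, where $J_j$ is the cell of level $\ell$ that contains the noisy phase $\theta_{1j}$. With probability $1-o(1)$, every $|e_{ij}|$ is at most $n$, and the noisy phases and the other neurons do not by themselves make the run bad. These conditions do not involve $g$, and we assume that they hold.

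The exact and noisy phases then differ by at most $n/q\le T^{-19}$. So the cells $J_j$ are distinct, and in both experiments $\xi_{J_j}$ affects only the label $y_j$. Condition on the shared randomness. In each experiment the labels are now independent, and each is uniform on an interval. In the noisy experiment, the length of this interval is at least $2\lambda\cdot2^{-\ell-1}4^{-\ell}=\lambda8^{-\ell}$. Since $g$ is always $\frac32$-Lipschitz, the endpoints in the two experiments differ by $O(\lambda T^{-19})$. We can therefore couple the coefficients so that all the labels agree, except with probability $O(T\cdot8^\ell\cdot T^{-19})=o(1)$.

The two versions of $g$ agree outside the cells $J_j$. So if the labels agree and the noisy run is not bad, the algorithm receives the same answers in both experiments. By Step 3, it succeeds in the exact experiment with probability $o(1)$.
\end{proof}

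\subsection{Concluding the proof of Theorem \ref{thm:lwe}}

By Lemma~\ref{lem:reduction} and Fatou's lemma, the probability over $\sigma$ that the stopped algorithm has error at most $n^{-17}$ for all large $n$ is zero. There are countably many algorithms, architectures and moduli, so a single $\sigma$ avoids all these null events. We fix such a $\sigma$.

In the lemma $d/\epsilon\le2n^{19}$. An algorithm with running time $\mathrm{poly}(d,1/\epsilon)$ finishes within $T$ steps for $q=2^{\lceil r\log_2n\rceil}$, once $r$ and $n$ are large. An algorithm with running time $2^{O((d/\epsilon)^{\kappa/20})}$ finishes within $T$ steps for $q=2^{\lceil n^\kappa\rceil}$, once $n$ is large. Under the respective assumptions, neither algorithm learns. \qed

\medskip
The coefficients $\xi_J$ were used only in Step 4. Suppose that the training labels carry independent Gaussian noise with standard deviation at least $1/T$. Then the algorithm's views in the exact and noisy experiments are already $o(1)$-close in total variation, and the test labels differ by $o(\lambda/n)$. So with inverse-polynomial label noise, the theorem holds for the efficiently computable activation in which every $\xi_J$ is $0$.

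\section{Conclusion and future work}

Random weights make constant accuracy attainable under every input distribution. Our results show that they do not in general make high accuracy cheap. For low-degree learners this holds for every non-affine Lipschitz activation, already at depth $2$. Under LWE it holds for all algorithms, for an activation that differs only slightly from ReLU.

The main remaining question is whether Theorem~\ref{thm:main} can be turned into a reduction from a standard assumption, for ReLU itself. Some label noise may be needed for this, since lattice reduction can exploit exact labels. It would also be interesting to find the right exponent for low-degree learning of ReLU networks, between our lower bound of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ and the $\mathrm{poly}(1/\epsilon)$ of polynomial regression. A third direction is to extend Theorem~\ref{thm:main} to deeper networks.

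\end{document}
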